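# On the Recovery of a Normalized Random Measure from the Number of Distinct Species

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Non-parametric priors are commonly calibrated through the law of the number $K_n$ of distinct species in a sample. Outside the Gibbs class, predictions also depend on the species frequencies, and it is unclear how much of the prior such a calibration fixes. We study this question for normalized random measures with independent increments (NRMIs) without fixed atoms, and for their mixtures. Suppose that the logarithm of the total mass of an NRMI has an integrable negative part. Then the marginal laws of $K_n$, $n\ge1$, determine its Laplace exponent up to scale, and hence all its predictive weights, even when the competing NRMIs may carry arbitrary hyperpriors. Under the same condition and in the same class, a possibly non-homogeneous NRMI is determined by its one-dimensional marginals. With no moment condition, a hyperprior on a smooth family with $q$ real parameters is determined by the joint laws of $q+2$ counts. Linear growth in $q$ is necessary, since $d$ counts can fail when $q=2d+2$. Recovery from the counts is also stable under limits.

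*Key words:* Bayesian non-parametrics, Bernstein functions, generalized Dirichlet process, identifiability, prior elicitation, species sampling

## 1. Introduction

Consider an exchangeable sequence $(X_n)_{n\ge1}$ in a Polish space $\mathbb X$, directed by a random probability measure $\tilde P$ whose law serves as the prior. Each distinct value is regarded as a species. The first $n$ observations contain $K_n$ species and induce a partition of $\{1,\dots,n\}$. The probability $p(n_1,\dots,n_k)$ of a given partition with block sizes $n_1,\dots,n_k$ is the exchangeable partition probability function (EPPF; Pitman, 1995). Its ratios are the predictive weights, that is, the probabilities that the next observation is new or repeats a given species.

An EPPF is too large an object to elicit directly. In practice one inspects the law of $K_n$ and tunes the prior until its location and spread are acceptable (Lijoi *et al.*, 2007). For Gibbs-type priors with a given discount $\sigma$, nothing is lost in this way. Their EPPF is $V_{n,k}\prod_j(1-\sigma)_{n_j-1}$, and $\mathbb P(K_n=k)$ is a known multiple of $V_{n,k}$ (Gnedin & Pitman, 2005). The price is that the probability of a new species ignores the frequencies $n_j$.

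Favaro *et al.* (2011) sought predictions that use the frequencies. They obtained them from the generalized Dirichlet process, a non-Gibbs member of the class of normalized random measures with independent increments (NRMIs; Regazzini *et al.*, 2003). They derived its law of $K_n$ and chose its parameters by inspecting that law. Their predictions therefore depend on a feature of the sample that their calibration never examines. De Blasi *et al.* (2015) later named this as an obstacle to leaving the Gibbs class: it is unclear how an opinion about the role of the frequencies should be specified.

This suggests an inverse problem. Once the laws of the species counts are fixed, how much freedom remains in the predictions? The laws of $K_1,\dots,K_n$ impose at most $n^2$ linear constraints, whereas an EPPF has one value for every integer partition. One might thus expect a great deal of freedom. We prove the following for NRMIs without fixed atoms and their mixtures.

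1. If the logarithm of the total mass of an NRMI has an integrable negative part, then the marginal laws of the $K_n$ determine its EPPF among all mixtures of NRMIs. The laws of the single variables $\tilde P(A)$ determine its whole law in that class.
2. A hyperprior on a smooth family with $q$ real parameters is determined, among all hyperpriors, by the joint laws of $q+2$ counts. No moment condition is needed.
3. The number of counts required must grow linearly with $q$.
4. Whenever count laws determine a hyperprior, their convergence forces the convergence of the EPPF.

Here hyperpriors are understood modulo the scale of the unnormalized measure, which normalization removes. These are statements about prior laws. They do not say that the prior can be learned from one observed sequence.

The closest earlier results use more information. Nacu (2006) showed that the law of the entire process $(K_n)_{n\ge1}$ determines any EPPF. Pitman (2018) discusses the link between the marginal laws of $K_n$ and those of $\tilde P(A)$. Catalano & Lavenant (2023) study the identification of a completely random measure, up to scale, from the entire law of its normalization. The lemma of Kotlarski (1967) recovers the laws of three independent positive variables, up to scale, from the joint law of two ratios, provided that their Mellin transforms do not vanish. It concerns three cells and does not allow a hyperprior. One ratio is not enough: a set of prior mean $1/2$ has an arcsine distributed probability both under the Dirichlet process of unit mass and under the normalized $1/2$-stable process.

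Section 2 introduces the priors and the change of coordinates on which the argument rests. Section 3 states the main results. Section 4 applies them to the generalized Dirichlet process and other standard priors. All proofs are in the Appendix.

## 2. Mixed NRMIs and their species counts

Let $\tilde\xi$ be a completely random measure on $\mathbb X$ with $\mathbb E[e^{-u\tilde\xi(A)}]=e^{-\psi_A(u)}$, where

$$\psi_A(u)=u\beta(A)+\int_{(0,\infty)\times A}(1-e^{-us})\,\nu(\mathrm ds,\mathrm dx).$$

Throughout, there are no fixed atoms, meaning that $\psi_{\{x\}}=0$ for every $x$. Homogeneity is not assumed. The deterministic part $\beta$ vanishes for discrete priors, but we allow it because it can appear in limits.

Write $\psi=\psi_{\mathbb X}$ and $T=\tilde\xi(\mathbb X)$. We require $\psi$ to be finite and unbounded, which is equivalent to $0<T<\infty$ almost surely. The NRMI is then $\tilde P=\tilde\xi/T$.

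Rescaling $\tilde\xi$ leaves $\tilde P$ unchanged, so we standardize by $\psi(1)=1$. Let $\mathcal B$ be the set of Bernstein functions with $\psi(0+)=0$, $\psi(1)=1$ and $\psi(\infty)=\infty$. We give it the topology of pointwise convergence, which is metrizable.

**Definition 1.** *A mixed NRMI is obtained by drawing $(\beta,\nu)$ at random and then drawing an NRMI with these characteristics. Its hyperprior is the law $\pi$ on $\mathcal B$ of the standardized exponent $\psi$.*

The EPPF depends on the hyperprior alone:

$$p(n_1,\dots,n_k)=\frac1{(n-1)!}\,\mathbb E\int_0^\infty u^{n-1}e^{-\psi(u)}\prod_{j=1}^k|\psi^{(n_j)}(u)|\,\mathrm du. \tag{1}$$

See Pitman (2003) and James *et al.* (2009). The Appendix contains a derivation that covers $\beta\neq0$.

**Definition 2.** *The count laws of order $d$ are the laws of $(K_{n_1},\dots,K_{n_d})$ for all $1\le n_1\le\dots\le n_d$. A hyperprior is determined at order $d$ if no other probability measure on $\mathcal B$ gives the same count laws of order $d$.*

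Formula (1) is highly non-linear in $\psi$. The species counts are better described by

$$\ell(y)=\log\psi^{-1}(y),\qquad v(y)=1/\ell'(y),\qquad y>0.$$

The function $\ell$ is real analytic, satisfies $\ell'>0$ and $\ell(1)=0$, and determines $\psi$. The function $v$ is unaffected by rescaling. At $y=\psi(u)$ we have

$$u\psi'(u)=v(y),\qquad u^2|\psi''(u)|=v(y)\{1-v'(y)\},\qquad \frac{\mathrm du}{u}=\frac{\mathrm dy}{v(y)}.$$

Concavity of $\psi$ gives $0<v(y)\le y$ and $v'\le1$.

Let $1^i2^j$ denote $i$ blocks of size one and $j$ blocks of size two. Then (1) becomes

$$p(1^i2^j)=\frac1{(i+2j-1)!}\,\mathbb E\int_0^\infty v(y)^{i+j-1}\{1-v'(y)\}^je^{-y}\,\mathrm dy. \tag{2}$$

In particular,

$$\mathbb P(K_2=2)=\int_0^\infty \mathbb E[1/\ell'(y)]\,e^{-y}\,\mathrm dy. \tag{3}$$

*Example 1.* For the Dirichlet process with total mass $a$, the exponent before standardization is $a\log(1+u)$. Thus $v(y)=a(1-e^{-y/a})$, and (3) gives the familiar value $a/(a+1)$. For the normalized $\sigma$-stable process, $v(y)=\sigma y$.

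## 3. Recovering the prior from the counts

We begin with an NRMI that has no hyperprior. Its exponent $\psi^0$ will be required to satisfy

$$\int_1^\infty e^{-\psi^0(u)}\,\frac{\mathrm du}{u}<\infty. \tag{L}$$

By Tonelli's theorem, (L) says that $\mathbb E[\max(0,-\log T)]<\infty$. It holds whenever $\psi^0(u)\ge(1+\varepsilon)\log\log u$ for some $\varepsilon>0$ and all large $u$. It places no restriction on the large jumps.

**Theorem 1.** *Let $\tilde P$ be an NRMI whose standardized exponent $\psi^0$ satisfies* (L). *Let $\tilde Q$ be any mixed NRMI on $\mathbb X$.*

(i) *If $K_n$ has the same law under $\tilde P$ and $\tilde Q$ for every $n$, then the hyperprior of $\tilde Q$ is the point mass at $\psi^0$. In particular, the two priors have the same EPPF.*

(ii) *If $\tilde P(A)$ and $\tilde Q(A)$ have the same law for every Borel set $A$, then $\tilde P$ and $\tilde Q$ have the same law.*

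No moment or regularity condition is imposed on $\tilde Q$. For example, let $\alpha$ be a non-zero finite non-atomic measure. A mixed NRMI with $\tilde Q(A)\sim\mathrm{Beta}(\alpha(A),\alpha(A^c))$ for all $A$ must be the Dirichlet process.

Behind part (i) is the fact that harmonic sums of the count probabilities are linear in $\ell$.

**Proposition 1.** *For every mixed NRMI and every $k\ge1$,*

$$H_k:=\sum_{n\ge k}\frac{\mathbb P(K_n=k)}{n}=\int_0^\infty\frac{y^ke^{-y}}{k!}\,\mathbb E[\ell'(y)]\,\mathrm dy, \tag{4}$$

*where both sides may be infinite. Suppose that $\psi$ is deterministic and that $\int_0^\infty\psi(u)e^{-c\psi(u)}\mathrm du/u<\infty$ for some $c\in(0,1)$. Then*

$$\sum_{k\ge1}kH_ks^{k-1}=\int_0^\infty e^{-(1-s)y}\,y\,\ell'(y)\,\mathrm dy<\infty,\qquad 0\le s\le1-c. \tag{5}$$

In the setting of (5), one Laplace inversion gives $\ell'$, and then $\psi^{-1}(y)=\exp\int_1^y\ell'$. When a hyperprior is present, (4) involves only the mean of $\ell'$. The right side of (3), however, is strictly convex in $\ell'$. The single number $\mathbb P(K_2=2)$ therefore detects any randomness around that mean.

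To recover a non-degenerate hyperprior we turn to joint laws. Call

$$I(y_0,\dots,y_r)=\big(\ell(y_1)-\ell(y_0),\dots,\ell(y_r)-\ell(y_0)\big),\qquad y_0,\dots,y_r>0,$$

an *increment vector of length $r$*. It is random when $\psi$ is drawn from $\pi$.

**Proposition 2.** *For mixed NRMIs, the count laws of order $d$ determine the laws of all increment vectors of length $d-1$. Conversely, the laws of all increment vectors of length $d$ determine the count laws of order $d$.*

**Definition 3.** *A smooth $q$-parameter family is a collection of exponents $\psi_\theta$, indexed by an open subset of $\mathbb R^q$, such that $(\theta,u)\mapsto\psi_\theta(u)$ is $C^\infty$ for $u>0$. For $q=0$ it is a single exponent. A hyperprior has $q$ smooth parameters if it is carried by the standardized members of countably many such families.*

The law of $\theta$ is arbitrary, and integer-valued parameters do not count towards $q$.

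**Theorem 2.**

(i) *Two mixed NRMIs with the same EPPF have the same hyperprior.*

(ii) *A hyperprior with $q$ smooth parameters is determined at order $q+2$.*

The competing hyperprior in (ii) need not be carried by the same family, or by any finite-dimensional family. The case $q=0$ shows that two counts suffice for every NRMI, whether or not (L) holds, and for every countable mixture of NRMIs.

No fixed order works for all hyperpriors, even among priors whose exponents grow logarithmically, as that of the Dirichlet process does.

**Theorem 3.** *Let $d\ge1$ and $q=2d+2$. For $\theta\in(0,\infty)^q$, let $\psi_\theta$ be the inverse of the function*

$$y\longmapsto y\exp\Big\{\sum_{i=1}^q\theta_iy^{i/q}\Big\}.$$

*The $\psi_\theta$ form a smooth $q$-parameter family of exponents of discrete NRMIs, each satisfying* (L). *There are two mutually singular hyperpriors on this family, given by compactly supported densities for $\theta$, that have the same count laws of order $d$ and different EPPFs.*

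Let $d^*(q)$ be the smallest order at which every hyperprior with $q$ smooth parameters is determined. Theorems 2 and 3 give

$$\lfloor q/2\rfloor\le d^*(q)\le q+2.$$

We do not know the exact value of $d^*(q)$, nor whether (L) can be removed from Theorem 1.

An actual elicitation involves finitely many sample sizes and is never exact. The next result shows that the conclusions survive this.

**Theorem 4.** *Suppose that $\pi$ is determined at order $d$. If the count laws of order $d$ of hyperpriors $\pi_r$ converge to those of $\pi$, then $\pi_r\to\pi$ weakly and the EPPFs converge pointwise.*

*Consequently, for every $m$ and $\varepsilon>0$ there are $N$ and $\delta>0$, depending also on $\pi$, with the following property. Consider a mixed NRMI whose count probabilities of order $d$, at sample sizes up to $N$, are within $\delta$ of those of $\pi$. Its predictive weights are within $\varepsilon$ of those of $\pi$ on every partition of at most $m$ observations that has positive probability under $\pi$.*

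The proof uses compactness and gives no rate.

## 4. Illustration

The generalized Dirichlet process with parameters $a>0$ and $\gamma\in\mathbb N$ has, before standardization,

$$\psi(u)=a\sum_{i=1}^\gamma\log(1+u/i),\qquad u\psi'(u)=a\sum_{i=1}^\gamma\frac{u}{i+u}.$$

It satisfies (L) and the condition of Proposition 1. The laws of $K_n$ in proposition 2 of Favaro *et al.* (2011) therefore characterize its EPPF among all mixed NRMIs. If an arbitrary prior is placed on $(a,\gamma)$, the count laws of order three determine the hyperprior.

The Pitman–Yor process with positive discount and positive concentration is a mixture of normalized generalized gamma processes (Pitman & Yor, 1997, proposition 21). Their exponents are $a\{(1+u)^\sigma-1\}$, with $a$ random. Hence order three suffices for this process, and order four suffices if $\sigma$ is random too.

For the Dirichlet process, (4) gives $H_k=a^k\zeta(k+1,a)$, where $\zeta$ is the Hurwitz zeta function. At $a=1$ this is the classical identity $\sum_n|s(n,k)|/(n\cdot n!)=\zeta(k+1)$ for Stirling numbers of the first kind.

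For superpositions of gamma processes, $u\psi'(u)$ has a positive derivative. In that case a small part of the count laws is enough.

**Proposition 3.** *Let $\psi^0\in\mathcal B$, and suppose that $u\mapsto u(\psi^0)'(u)$ has a strictly positive derivative.*

(i) *Among exponents with this property, the sequence $\mathbb P(K_n=n)$, $n\ge1$, determines $\psi^0$.*

(ii) *Together with $\mathbb P(K_n=n-2)$, $n\ge4$, it determines the point mass at $\psi^0$ among all hyperpriors.*

(iii) *For the Dirichlet process, the laws of $K_3$ and $K_4$ already determine the point mass at $\psi^0$ among all hyperpriors.*

The ratio $\mathbb P(K_{n+1}=n+1)/\mathbb P(K_n=n)$ is the probability of a new species after a sample without ties. This is the first of the two extreme scenarios tabulated by Favaro *et al.* (2011). By (i), within this class the predictions in that one scenario, taken over all $n$, fix the predictions after every other sample.

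## Appendix

### Sampling in continuous time

We use the standard Poisson embedding of an occupancy scheme (see Gnedin *et al.*, 2007). Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, independent of everything else. Observe $X_n$ at time $\Gamma_n/T$. Given $\tilde\xi$, the pairs $(\Gamma_n/T,X_n)$ form a Poisson process with intensity $\mathrm du\,\tilde\xi(\mathrm dx)$.

An atom of size $s$ is thus observed at rate $s$, and the diffuse part produces species that are seen only once. Conditionally on $(\beta,\nu)$, the marking theorem (Kingman, 1993) gives two facts.

**(a)** The number of species in $A$ seen exactly $j$ times by time $u$ is Poisson with mean $u^j|\psi_A^{(j)}(u)|/j!$. These numbers are independent over $j\ge1$ and over disjoint sets $A$.

**(b)** The discovery times of the species form a Poisson process with mean function $\psi$. They can be written as $\psi^{-1}(S_k)$, where $S_1<S_2<\cdots$ is a unit-rate Poisson process independent of $\psi$.

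The time interval on which the sample has size $n$ has logarithmic length $\log(\Gamma_{n+1}/\Gamma_n)$. This variable has mean $1/n$ and is independent of $(X_i)_{i\ge1}$. Hence, for every non-negative function $\Phi$ of a finite sample that vanishes on the empty sample,

$$\sum_{n\ge1}\frac1n\,\mathbb E\,\Phi(X_1,\dots,X_n)=\int_0^\infty\mathbb E\,\Phi(\text{sample at time }u)\,\frac{\mathrm du}{u}. \tag{6}$$

Take $\Phi$ to be the indicator that exactly $m_j$ species occur $j$ times for each $j$, where $\sum_jjm_j=n$. Apply (a) and divide by the number $n!/\prod_j(j!^{m_j}m_j!)$ of such partitions. This proves (1).

Let $K_n^B$ be the number of species among $X_1,\dots,X_n$ that lie in the Borel set $B$. For $0<z\le1$ put

$$\Delta_B(u,z)=\psi_B(u)-\psi_B((1-z)u)=\sum_{j\ge1}\frac{(zu)^j|\psi_B^{(j)}(u)|}{j!}.$$

Consider the sample size at time $u$ and the numbers of species seen in $B$ and in $B^c$. By (a), their conditional joint generating function at $(z,s,r)$ is $\exp\{s\Delta_B+r\Delta_{B^c}-\psi(u)\}$. Therefore (6) gives, for $i+j\ge1$,

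$$\sum_{n\ge1}\frac{z^n}{n}\,\mathbb P(K_n^B=i,\,K_n^{B^c}=j)=\mathbb E\int_0^\infty\frac{\Delta_B(u,z)^i\,\Delta_{B^c}(u,z)^j}{i!\,j!}\,e^{-\psi(u)}\,\frac{\mathrm du}{u}. \tag{7}$$

### Proof of Proposition 1

Take $B=\mathbb X$, $j=0$ and $z=1$ in (7), and substitute $y=\psi(u)$. This gives (4). Identity (5) follows by Tonelli's theorem. Its right side is at most $\int_0^\infty ye^{-cy}\ell'(y)\,\mathrm dy$, which is the integral assumed to be finite. ∎

### Proof of Theorem 1

Quantities belonging to $\tilde P$ carry the index $0$, and those belonging to $\tilde Q$ carry none. The sums $H_k$ may be infinite, so we work with $z<1$ and pass to the limit afterwards.

*Step 1: a comparison of measures.* Fix $B$, and suppose that $(K_n^B,K_n^{B^c})$ has the same law under both priors for every $n$. Define measures $\mu_z$ on $\mathcal Q=[0,\infty)^2\setminus\{(0,0)\}$ by

$$\int g\,\mathrm d\mu_z=\mathbb E\int_0^\infty g\big(\Delta_B(u,z),\Delta_{B^c}(u,z)\big)\,e^{-\psi(u)}\,\frac{\mathrm du}{u},\qquad 0<z\le1,$$

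and define $\mu_z^0$ in the same way. We claim that

$$\mu_1\le\mu_1^0. \tag{8}$$

Let $z<1$. Summing (7) over $i+j\ge1$ gives

$$\int(e^{x_1+x_2}-1)\,\mu_z(\mathrm dx)=-\log(1-z)<\infty.$$

Since $xe^{x/2}\le e^x-1$ for $x\ge0$, the measure $(x_1+x_2)\mu_z(\mathrm dx)$ is finite and has an exponential moment. It is therefore determined by its moments. By (7) these moments are the same for the two priors, so $\mu_z=\mu_z^0$.

Now let $g\ge0$ be continuous with compact support in $\mathcal Q$. We have $\Delta^0_B+\Delta^0_{B^c}\le\psi^0(u)$. Hence the integrand defining $\int g\,\mathrm d\mu_z^0$ vanishes for $u$ below some $u_0>0$ that does not depend on $z$. For $u\ge u_0$ it is bounded by $\|g\|_\infty e^{-\psi^0(u)}/u$, which is integrable by (L). Fatou's lemma for $\tilde Q$ and dominated convergence for $\tilde P$ give

$$\int g\,\mathrm d\mu_1\le\liminf_{z\uparrow1}\int g\,\mathrm d\mu_z=\lim_{z\uparrow1}\int g\,\mathrm d\mu_z^0=\int g\,\mathrm d\mu_1^0<\infty.$$

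This proves (8).

*Step 2: proof of* (i). Take $B=\mathbb X$. Then $\mu_1$ lives on the first axis, where it has density $e^{-y}\mathbb E[\ell'(y)]$. By (8), $\mathbb E[\ell'(y)]\le\ell_0'(y)$ for almost every $y$. Jensen's inequality yields

$$\mathbb E\Big[\frac1{\ell'(y)}\Big]\ge\frac1{\mathbb E[\ell'(y)]}\ge\frac1{\ell_0'(y)}. \tag{9}$$

By (3), the two outer terms have the same finite integral against $e^{-y}\mathrm dy$. Both inequalities in (9) are therefore equalities for almost every $y$. By strict convexity, $\ell'(y)=\ell_0'(y)$ almost surely for each such $y$. Fubini's theorem, continuity and $\ell(1)=\ell_0(1)=0$ now give $\ell=\ell_0$ almost surely.

*Step 3: proof of* (ii). Fix $B$. Choose successively finer finite Borel partitions of $\mathbb X$ that refine $\{B,B^c\}$ and together separate points. Form a random set $A_m$ from the $m$th partition by keeping each cell independently, with probability $s$ for cells in $B$ and $r$ for cells in $B^c$. Then

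$$\mathbb E[\tilde Q(A_m)^n]=\mathbb P(X_1,\dots,X_n\in A_m)\longrightarrow\mathbb E\big[s^{K_n^B}r^{K_n^{B^c}}\big],$$

because distinct observations eventually lie in distinct cells. The same holds for $\tilde P$, and the left sides agree by assumption. So the hypothesis of Step 1 holds for every $B$. In particular, Step 2 gives $\psi=\psi^0$ almost surely.

The measure $\mu_1^0$ is carried by the curve $\{(\psi_B^0(w),\psi_{B^c}^0(w)):w>0\}$. By (8), almost surely and for almost every $u$, the point $(\psi_B(u),\psi_{B^c}(u))$ lies on this curve at some parameter $w$. Adding the coordinates gives $\psi^0(u)=\psi^0(w)$, so $w=u$. By continuity, $\psi_B=\psi_B^0$ almost surely.

For disjoint $B_1,\dots,B_k$ it follows that

$$\mathbb E\exp\Big\{-\sum_iu_i\tilde\xi(B_i)\Big\}=\exp\Big\{-\sum_i\psi^0_{B_i}(u_i)\Big\}.$$

The two standardized random measures thus have the same law, and so do their normalizations. ∎

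### Proof of Proposition 2

For $t,y>0$ define

$$Y(t)=\#\{n:\Gamma_n\le e^t\Gamma_1\},\qquad \Psi_t=\psi\big(e^t\psi^{-1}(S_1)\big)-S_1,\qquad D_y=\ell(S_1+y)-\ell(S_1).$$

We first show that the $d$-dimensional distributions of any one of the four processes

$$(K_n)_{n\ge1},\qquad (K_{Y(t)})_{t>0},\qquad (\Psi_t)_{t>0},\qquad (D_y)_{y>0}$$

determine those of the other three.

*The first and second processes.* The process $Y$ is independent of $(K_n)$, and $Y(0)=1$. Let $0=t_0<t_1<\dots<t_d$, and put $z_j=(e^{t_j}-e^{t_{j-1}})e^{-t_d}$. Conditioning on $\Gamma_1$ gives

$$\mathbb P\big(Y(t_j)-Y(t_{j-1})=k_j,\ j\le d\big)=\Big(1-\sum_jz_j\Big)\frac{(k_1+\dots+k_d)!}{k_1!\cdots k_d!}\prod_jz_j^{k_j}.$$

As the $t_j$ vary, $(z_1,\dots,z_d)$ ranges over an open simplex. After division by $1-\sum_jz_j$, any probability for $(K_{Y(t_j)})_{j\le d}$ is a power series in the $z_j$. Its coefficients are known positive multiples of the corresponding probabilities for $(K_{n_j})_{j\le d}$, where $n_j=1+k_1+\dots+k_j$. Each family of laws therefore determines the other.

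*The second and third processes.* The variable $K_{Y(t)}$ counts the species discovered by time $e^t\psi^{-1}(S_1)$. By (b), it equals $1+\Pi(\Psi_t)$, where $\Pi$ is a unit-rate Poisson process independent of $(\psi,S_1)$. The joint generating function of the increments of $K_{Y(t)}$ at $(s_j)\in[0,1]^d$ is thus the joint Laplace transform of the increments of $\Psi$ at $(1-s_j)$. Each law determines the other.

*The third and fourth processes.* For all $t,y>0$, the events $\{\Psi_t\ge y\}$ and $\{D_y\le t\}$ coincide.

We can now prove the two assertions. Given $S_1=x$, the vector $(D_{y_1},\dots,D_{y_d})$ equals $I(x,x+y_1,\dots,x+y_d)$. Since $S_1$ is independent of $\psi$, the laws of increment vectors of length $d$ determine the count laws of order $d$.

For the other direction, fix $y_0,\dots,y_{d-1}>0$ and a bounded continuous function $G$. The function

$$g(x)=\mathbb E\,G\big(I(y_0+x,\dots,y_{d-1}+x)\big),\qquad x\ge0,$$

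is bounded and continuous. For each $r\ge0$, the count laws of order $d$ determine

$$\mathbb E\,G\big((D_{y_j+r}-D_{y_0+r})_{1\le j\le d-1}\big)=\mathbb E\,g(S_1+r)=e^r\int_r^\infty g(x)e^{-x}\,\mathrm dx.$$

Multiplying by $e^{-r}$ and differentiating at $r=0$ recovers $g(0)$. Since $G$ is arbitrary, the law of $I(y_0,\dots,y_{d-1})$ is determined. ∎

### Proof of Theorem 2

Write $\ell_\psi$ for the function $\ell$ attached to $\psi$. The map $(\psi,y)\mapsto\ell_\psi(y)$ is continuous on $\mathcal B\times(0,\infty)$. The evaluations $\psi\mapsto\ell_\psi(y)$ generate the Borel $\sigma$-field, because $\psi(u)\ge y$ if and only if $\ell_\psi(y)\le\log u$.

(i) The EPPF determines the count laws of every order. By Proposition 2 with $y_0=1$, it determines all finite-dimensional distributions of $\ell$, and hence the hyperprior.

(ii) We use an argument of almost sure injectivity, in the spirit of Barański *et al.* (2020). Let $\mathcal F\subset\mathcal B$ be the union of the standardized families that carry $\pi$. By the implicit function theorem, $\ell_\theta(y)$ is $C^\infty$ in $(\theta,y)$ within each family. The set $\mathcal F$ is $\sigma$-compact.

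Let $Z$ be the set of pairs $(\psi,\mathbf y)\in\mathcal B\times(0,\infty)^{q+1}$ for which some $\chi\in\mathcal F\setminus\{\psi\}$ satisfies

$$\ell_\chi(y_j)=\ell_\psi(y_j),\qquad j=1,\dots,q+1.$$

Restricting $\chi$ to a compact set and to distance at least $1/m$ from $\psi$ gives a closed set of pairs. Hence $Z$ is a countable union of closed sets.

We claim that, for every $\psi\in\mathcal B$, the section $Z_\psi$ has Lebesgue measure zero. Fix one of the families, and put $f(\theta,y)=\ell_\theta(y)-\ell_\psi(y)$. If the standardized $\psi_\theta$ differs from $\psi$, then $f(\theta,\cdot)$ is analytic and not identically zero. Each of its zeros therefore has finite multiplicity. So a pair $(\theta,\mathbf y)$ that witnesses $\mathbf y\in Z_\psi$ belongs, for some positive integers $m_1,\dots,m_{q+1}$, to the set

$$\big\{(\theta,\mathbf y):\ \partial_y^{m_j-1}f(\theta,y_j)=0\ \text{ and }\ \partial_y^{m_j}f(\theta,y_j)\ne0\ \text{ for all }j\big\}.$$

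By the implicit function theorem, this set is covered by countably many graphs of smooth maps $\theta\mapsto\mathbf y$. A smooth image of an open subset of $\mathbb R^q$ is null in $\mathbb R^{q+1}$. There are only countably many families and multiplicities, so the claim follows.

Now let $\pi'$ be any hyperprior with the same count laws of order $q+2$ as $\pi$. By Fubini's theorem, we can fix $\mathbf y$ so that

$$\mathcal G=\{\psi:(\psi,\mathbf y)\notin Z\}$$

has probability one under both $\pi$ and $\pi'$. Put $e(\psi)=(\ell_\psi(y_j))_{j\le q+1}$. By Proposition 2 with $y_0=1$, the vector $e$ has the same law under $\pi$ and $\pi'$.

Let $C\subset\mathcal F$ be compact. Then $e(C)$ is compact, and the definition of $\mathcal G$ gives $e^{-1}(e(C))\cap\mathcal G=C\cap\mathcal G$. Hence

$$\pi'(C)=\pi'\big(e^{-1}(e(C))\big)=\pi\big(e^{-1}(e(C))\big)=\pi(C).$$

Since $\mathcal F$ is $\sigma$-compact and $\pi(\mathcal F)=1$, we get $\pi'(\mathcal F)=1$. Inner regularity then gives $\pi'=\pi$. ∎

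### Proof of Theorem 3

*The exponents.* Write $w(y)=\sum_{i=1}^q\theta_iy^{i/q}$. Differentiating the identity $\psi_\theta\, e^{w(\psi_\theta)}=u$ gives

$$\psi_\theta'=G\circ\psi_\theta,\qquad G(y)=\frac{e^{-w(y)}}{1+yw'(y)}.$$

Both $w(y)$ and $yw'(y)$ are Bernstein functions, being positive combinations of powers with exponents in $(0,1]$. A completely monotone function of a Bernstein function is completely monotone, and so are products of such functions (Schilling *et al.*, 2012, chapters 1 and 3). Hence $G$ is completely monotone.

Faà di Bruno's formula, written with partial Bell polynomials, gives

$$\psi_\theta^{(n+1)}=\sum_{k=1}^nG^{(k)}(\psi_\theta)\,B_{n,k}(\psi_\theta',\psi_\theta'',\dots).$$

Suppose that $\psi_\theta^{(j)}$ has sign $(-1)^{j-1}$ for $1\le j\le n$. Then $B_{n,k}$ has sign $(-1)^{n-k}$, and every term of the sum has sign $(-1)^n$. By induction, $\psi_\theta$ is a Bernstein function.

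Clearly $\psi_\theta(0+)=0$, and $\psi_\theta(u)\sim\theta_q^{-1}\log u$ as $u\to\infty$. So there is no drift and (L) holds. Smoothness follows from the implicit function theorem. After standardization,

$$\ell_\theta(y)=\log y+\sum_{i=1}^q\theta_i(y^{i/q}-1),$$

so distinct values of $\theta$ give distinct elements of $\mathcal B$.

*The hyperpriors.* We use the classical construction of distinct measures whose projections agree along an algebraic cone (see Bélisle *et al.*, 1997). A linear functional of an increment vector of length $d$ has the form $\sum_{j=0}^d\lambda_j\ell_\theta(y_j)$ with $\sum_j\lambda_j=0$. Up to a term that does not involve $\theta$, it equals $\sum_{i=1}^q\theta_im_i$, where

$$m_i=\sum_{j=0}^d\lambda_jy_j^{i/q},\qquad m_0=0.$$

The Hankel matrix $(m_{i+k})_{i,k=0}^{d+1}$ has order $d+2$ and is a sum of $d+1$ matrices of rank at most one. It is therefore singular.

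Let $R(m_1,\dots,m_q)$ be its determinant, regarded as a polynomial with $m_0=0$. This polynomial is homogeneous of degree $d+2$. It is not identically zero, since it equals $\pm1$ when $m_{d+1}=1$ and the other variables vanish.

Choose a non-zero real $C^\infty$ function $g$ with compact support in $(1,2)^q$, and put

$$f=R(\partial/\partial\theta_1,\dots,\partial/\partial\theta_q)\,g.$$

Its Fourier transform is $(-\mathrm i)^{d+2}R\,\hat g$. Since $R$ and $\hat g$ are analytic and non-zero, $f\ne0$. Since $R(0)=0$, we have $\int f=0$. The positive and negative parts of $f$, divided by their common integral, are therefore mutually singular probability densities.

Their characteristic functions agree wherever $R=0$. Hence every increment vector of length $d$ has the same law under the two hyperpriors. By Proposition 2, the count laws of order $d$ agree. By Theorem 2(i), the EPPFs differ. ∎

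### Proof of Theorem 4

Pointwise limits of Bernstein functions on $(0,\infty)$ are Bernstein functions, and the derivatives converge as well (Schilling *et al.*, 2012, chapter 3). By (1) and Fatou's lemma, each value of the EPPF is a lower semicontinuous function of $\psi\in\mathcal B$. For fixed $n$, the probabilities of the finitely many partitions sum to one. Each of them is therefore continuous.

Let $\bar{\mathcal B}$ be the set of all Bernstein functions with $\psi(1)=1$, including those that are bounded or have $\psi(0+)>0$. Its members are concave and satisfy $\min(1,u)\le\psi(u)\le\max(1,u)$. Hence $\bar{\mathcal B}$ is compact and metrizable. Let $\pi^*$ be a subsequential weak limit of $(\pi_r)$ on $\bar{\mathcal B}$. We show that $\pi^*(\mathcal B)=1$.

Fix $0<\eta<1<y$, and put $c=\mathbb P(S_1<\eta,\ S_2>y)>0$. For $t>0$ consider the open set

$$O_t=\{\psi:\psi(e^t)<y\}\cup\{\psi:\psi(e^{-t})>\eta\}.$$

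If $\psi\in O_t\cap\mathcal B$, then $\ell(y)-\ell(\eta)>t$. Moreover, $K_{Y(t)}=1$ exactly when $\ell(S_2)-\ell(S_1)>t$. Therefore

$$c\,\pi_r(O_t)\le\mathbb P_{\pi_r}(K_{Y(t)}=1)=\sum_n\mathbb P(Y(t)=n)\,\mathbb P_{\pi_r}(K_n=1).$$

The portmanteau theorem and dominated convergence give

$$c\,\pi^*(O_t)\le\mathbb P_\pi\big(\ell(S_2)-\ell(S_1)>t\big),$$

and the right side tends to zero as $t\to\infty$. Every $O_t$ contains $\{\psi(\infty)<y\}\cup\{\psi(0+)>\eta\}$, so this set is $\pi^*$-null. Letting $y\to\infty$ and $\eta\to0$ gives $\pi^*(\mathcal B)=1$.

The subsequence thus converges weakly on $\mathcal B$. By continuity of the EPPF, $\pi^*$ has the same count laws of order $d$ as $\pi$, so $\pi^*=\pi$. It follows that $\pi_r\to\pi$ and that the EPPFs converge.

If the last assertion of the theorem failed, we could choose a counterexample $\pi_r$ for $N=r$ and $\delta=1/r$. The EPPFs of this sequence would converge to that of $\pi$. So would the finitely many ratios in question, which is a contradiction. ∎

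### Proof of Proposition 3

Let $S$ be a standard exponential variable independent of $\psi$. For $j=0,1,2$ define the positive measure

$$\rho_j(\cdot)=\mathbb E\big[v(S)\{1-v'(S)\}^j;\ v(S)\in\cdot\,\big].$$

By (2), its $m$th moment is $(m+j+1)!\,p(1^{m+2-j}2^j)$. This is at most $(m+3)!$, so $\rho_j$ is determined by its moments. The hypothesis on $\psi^0$ says that $v_0'>0$.

(i) The numbers $p(1^n)=\mathbb P(K_n=n)$ determine $\rho_0$, and hence the law of $v(S)$. A continuous increasing function $v$ is determined by that law through its quantiles.

(ii) The addition rule $p(1^n)=p(1^{n+1})+n\,p(1^{n-1}2)$ shows that $\rho_1$ is determined as well. For $n\ge4$, the addition rule and a count of partitions give

$$p(1^{n-3}3)+(n-3)\,p(1^{n-4}2^2)=p(1^{n-3}2)-p(1^{n-2}2),$$

$$\binom n3p(1^{n-3}3)+3\binom n4p(1^{n-4}2^2)=\mathbb P(K_n=n-2).$$

The determinant of this system is $-\frac14(n-3)\binom n3\neq0$. So the numbers $p(1^{n-4}2^2)$ are determined, and with them $\rho_2$.

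Put $g=1-v_0'\circ v_0^{-1}$ on the range of $v_0$, and $g=0$ elsewhere. This function is bounded, and

$$\mathbb E\big[v(S)\{1-v'(S)-g(v(S))\}^2\big]=\int\mathrm d\rho_2-2\int g\,\mathrm d\rho_1+\int g^2\,\mathrm d\rho_0.$$

The left side vanishes for $\psi^0$, so it vanishes for the competing hyperprior. For small $y$, the value $v(y)\in(0,y]$ lies in the range of $v_0$. There $v_0^{-1}\circ v$ almost surely has derivative one, and it has limit zero at the origin. Thus $v=v_0$ near zero, and everywhere by analyticity.

(iii) The laws of $K_3$ and $K_4$ determine the EPPF at $n=4$, through

$$p(1^4)=\mathbb P(K_4=4),\qquad 6p(2,1,1)=\mathbb P(K_4=3),$$

$$p(3,1)=\mathbb P(K_3=1)-\mathbb P(K_4=1),\qquad 3p(2,2)+4p(3,1)=\mathbb P(K_4=2).$$

By (2), every mixed NRMI satisfies

$$\mathbb E\big[v(S)\{1-v'(S)-v(S)/a\}^2\big]=6\big\{p(2,2)-2p(2,1,1)/a+p(1^4)/a^2\big\}.$$

The right side is zero for the Dirichlet process with mass $a$. A competitor with the same laws of $K_3$ and $K_4$ therefore satisfies $v'=1-v/a$ almost surely. Since $v(0+)=0$, this forces $v(y)=a(1-e^{-y/a})$, the function in Example 1. ∎
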